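\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\var}{\operatorname{Var}}

\title{\bf Seasonal Long Memory Obstructs the Invertibility of Exponential GARCH Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
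We ask whether the volatility of a seasonal FIEGARCH (SFIEGARCH) process can be recovered from past returns, as the estimation and forecasting methods for this model presuppose. In the high-frequency regime the answer is no. For every $d\in(0,1/2)$, every ARMA part and all news coefficients with $\gamma\neq0$ and $|\theta|\neq|\gamma|$, the volatility is not a function of the infinite past once the period $s$ is large. The same holds for any multiplicative seasonal factor with unbounded gain. For a fixed period and small news coefficients, we find the phase condition that decides invertibility, and the exact asymptotic rate of the instability. Without an ARMA part, and for $sd\ne2$, the condition is that $\gamma>0$, $s$ is odd and $sd<2$. A model previously fitted to hourly S\&P500 returns violates the phase condition.
\end{abstract}

\section*{Introduction}

The EGARCH model of Nelson (1991) and its fractional version, the FIEGARCH model of Bollerslev and Mikkelsen (1996), write the log-volatility as a linear filter of past news. Intraday volatility also has slowly decaying daily cycles. This led to the periodic long-memory models of Bordignon et al.\ (2007, 2009) and to the SFIEGARCH$(p,d,q)_s$ process of Lopes and Prass (2013), whose filter contains the factor $(1-z^s)^{-d}$. Lopes and Prass establish stationarity, compute moments and spectra, derive forecasts, and fit the model by quasi-likelihood.

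The news in these models is a function of unobserved innovations. Likelihoods, residuals and forecasts therefore require the volatility to be rebuilt from the returns. A process for which this is possible is called invertible (Tong, 1990; Wintenberger, 2013). The invertibility theorem of Lopes and Prass (2013), valid for $-1<d<1/2$, concerns a different property. It recovers the news from the log-volatility, and neither of these is observed.

Earlier results on recovery from returns concern short memory. Straumann and Mikosch (2006) and Wintenberger (2013) give contraction conditions for the first-order EGARCH model, and Martinet and McAleer (2015) give sufficient conditions for higher orders. Chan and Tong (2010) study local invertibility by linearization. For a first-order EGARCH model, Sorokin (2011) shows that the usual recursion succeeds when the Lyapunov exponent of its linearization is negative and fails when it is positive. All this suggests that small news coefficients should ensure invertibility.

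We show that seasonal long memory overturns this expectation. Our main result, Theorem \ref{thm:long}, says that a long-memory SFIEGARCH process in which the size of a shock matters is non-invertible for all large $s$. No other function of the past can replace the failed recursion. The news coefficients may be large or arbitrarily small, and the ARMA part is arbitrary. For fixed $s$, Theorem \ref{thm:phase} locates the transition when the news coefficients are small. Theorem \ref{thm:even} shows that $s=2$ is already enough to destroy invertibility, whatever their size.

The mechanism is a feedback with the wrong phase. If the volatility is overestimated, the next residual is too small, and this lowers later estimates. The correction arrives with a delay, so at some frequencies it reinforces the error. With short memory and small coefficients that does no harm. Seasonal long memory, however, has infinite gain at $s$ equally spaced frequencies, and for large $s$ one of them has the wrong phase.

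This argument describes only the mean error. The actual error is a sum over paths with random weights of both signs, and growth of its mean does not imply almost sure growth. We control the cancellations with logarithmic inequalities for multi-affine polynomials, in the spirit of Mahler (1962). They give a finite-size criterion of the kind used for pinning models with positive weights (Giacomin, 2007). To pass between the linearized and the nonlinear filter we adapt the hyperbolic times of Pliss (1972), the unstable curves of Pesin (1977) and the link between entropy and invertibility found by \"Ust\"unel (2009) on Wiener space. The sector in Theorem \ref{thm:phase} is that of Matignon (1996) for deterministic fractional systems.

Section \ref{sec:model} defines the process and its linearized filter. Sections \ref{sec:long} and \ref{sec:fixed} treat long and fixed periods. Section \ref{sec:forecast} gives consequences for forecasting, Section \ref{sec:app} examines the S\&P500 model, and Section \ref{sec:concl} concludes. The proofs are collected in Appendix A.

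\section{SFIEGARCH Process and Its Linearized Filter}\label{sec:model}

This section fixes the model and states the auxiliary results that connect invertibility with a linear recursion. For a power series, $\|\cdot\|_2$ is the $\ell^2$ norm of its coefficients and $\|\cdot\|_\infty$ is the supremum of its modulus on the open unit disk.

\begin{defn}
Let $\{Z_t\}_{t\in\Z}$ be i.i.d.\ with mean zero and variance one. Let $a(z)=\sum_{k\ge1}a_kz^k$ have real coefficients, with $a_1=1$ and $\|a\|_2<\infty$. The exponential GARCH process with filter $a$ is
\begin{equation}\label{eq:model}
X_t=\sigma_tZ_t,\qquad h_t:=\ln(\sigma_t^2)=\omega+\sum_{k\ge1}a_kg(Z_{t-k}),\qquad g(z)=\theta z+\gamma(|z|-\E|Z_0|).
\end{equation}
It is \emph{multiplicative seasonal}, with period $s$, if
\begin{equation}\label{eq:seasonal}
a(z)=zf(z)\Pi(z^s),\qquad f(z)=\frac{\alpha(z)}{\beta(z)},\qquad \Pi(w)=\sum_{j\ge0}\pi_jw^j .
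\end{equation}
Here $\alpha$ and $\beta$ are real polynomials of degrees $p$ and $q$, with $\alpha(0)=\beta(0)=1$ and $\beta(z)\neq0$ for $|z|\le1$, while $\pi_0=1$ and $\|\Pi\|_2<\infty$. The SFIEGARCH$(p,d,q)_s$ process is the case $\Pi(w)=(1-w)^{-d}$, with $d<1/2$.
\end{defn}

\noindent{\bf Standing assumption.} We suppose that $|\theta|\ne|\gamma|$ and that $Z_0$ has a bounded density $f_Z$, positive and continuously differentiable on $\R\setminus\{0\}$, such that
\[
\E\Psi(Z_0)^2<\infty,\qquad\text{where}\quad \psi(z):=1+\frac{zf_Z'(z)}{f_Z(z)},\quad \Psi(z):=\sup_{1/2\le c\le2}|\psi(cz)|.
\]
The Gaussian, generalized error and standardized Student distributions all qualify.

\begin{defn}
Let $\F_t$ and $\X_t$ be the completed $\sigma$-fields generated by $\{Z_u\}_{u\le t}$ and $\{X_u\}_{u\le t}$. The process is \emph{invertible} if $h_t$ is $\X_{t-1}$-measurable for all $t$ or, equivalently, if $\X_t=\F_t$ for all $t$.
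\end{defn}

Any volatility recursion that converges in probability to the truth makes the process invertible. Non-invertibility therefore rules out all such recursions at once, even with known parameters.

Set
\[
W_t:=\tfrac12(\theta Z_t+\gamma|Z_t|),\qquad m:=\E W_0=\tfrac12\gamma\E|Z_0|,\qquad \sigma_W^2:=\var(W_0).
\]
An error $\Delta$ in $h_t$ changes the computed news by $2W_t(e^{-\Delta/2}-1)$, which is $-W_t\Delta$ to first order. The linear response of the computed $h_t$ to an error in the news at time $u<t$ is thus
\begin{equation}\label{eq:G}
G(t,u)=a_{t-u}-\sum_{u<k<t}a_{t-k}W_kG(k,u)
=\sum_{u=t_0<\dots<t_N=t}\ \prod_{i=1}^Na_{t_i-t_{i-1}}\prod_{i=1}^{N-1}(-W_{t_i}),
\end{equation}
where the last sum runs over paths with any number $N\ge1$ of steps. This polynomial in $W_{u+1},\dots,W_{t-1}$ is \emph{multi-affine}, that is, of degree at most one in each variable. It is nonzero because $a_1=1$. Lemma \ref{lem:poly} limits the cancellation in such polynomials.

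\begin{lemma}\label{lem:poly}
Let $P$ and $Q$ be nonzero real multi-affine polynomials in $n$ of the variables $W_t$. The following hold with constants that depend only on the law of $W_0$.
\begin{enumerate}
\item[\rm(i)] If $P=P_0+W_kP_1$, with $P_0$ and $P_1$ free of $W_k$, then $D_k:=\ln|P|-\ln\max(|P_0|,|P_1|)$ satisfies $\E e^{|D_k|/2}\le C$.
\item[\rm(ii)] For each $r\ge2$, $\big\|\ln|P|-\E\ln|P|\big\|_{L^r}\le C_r\sqrt n$.
\item[\rm(iii)] If $\varepsilon:=\P(|P|<|Q|/2)\le1/2$, then $\E\ln|P|\ge\E\ln|Q|-\ln2-C\sqrt{n\varepsilon}$.
\item[\rm(iv)] If the variables can be split into $N$ groups so that each monomial of $P$ contains at most one variable of each group, then $\E\ln|P|\ge\ln|\E P|-c_1N$, with $c_1>0$.
\end{enumerate}
\end{lemma}

Write $G_n:=G(n,0)$ and $\ell_n:=\E\ln|G_n|$. By the next lemma, one large value of $\ell_n$ suffices for exponential growth.

\begin{lemma}\label{lem:chi}
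There is a constant $c_0$, depending only on the law of $W_0$, such that
\begin{equation}\label{eq:chi}
\chi:=\lim_{n\to\infty}\frac{\ell_n}{n}=\sup_{n\ge1}\frac{\ell_n-c_0}{n}\in\R .
\end{equation}
Moreover, $n^{-1}\ln|G_n|\to\chi$ almost surely. If $\theta$ and $\gamma$ are multiplied by $\kappa\in(0,1]$, then \eqref{eq:chi} holds with $c_0+\ln(1/\kappa)$ in place of $c_0$.
\end{lemma}

Propositions \ref{prop:non} and \ref{prop:inv} transfer information on $G$ to the nonlinear process.

\begin{prop}\label{prop:non}
If $\chi>0$, the process is not invertible. More precisely, there is $c>0$ such that $\P(|h_t-\hat h|>c)\ge c$ for every $t$ and every $\X_{t-1}$-measurable $\hat h$.
\end{prop}

\begin{prop}\label{prop:inv}
Let $b(z)=\sum_{n\ge1}b_nz^n:=a(z)/(1+ma(z))$. If $\sigma_W\|b\|_2<1$, the process is invertible.
\end{prop}

\section{Long Periods}\label{sec:long}

We now keep $\alpha$, $\beta$, $\Pi$, $\theta$, $\gamma$ and the law of $Z_0$ fixed, and let the period grow. Denote by $\chi_s$ the exponent \eqref{eq:chi} of the filter \eqref{eq:seasonal}. Theorem \ref{thm:long} is our main result.

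\begin{thm}\label{thm:long}
Let $\gamma\neq0$. There is a finite constant $K$, depending only on $\alpha$, $\beta$ and the law of $W_0$, such that
\[
\|\Pi\|_\infty>K\quad\Longrightarrow\quad\liminf_{s\to\infty}s\chi_s>0 .
\]
In that case the process is non-invertible for all sufficiently large $s$. In particular, for every $d\in(0,1/2)$ and all $\alpha$ and $\beta$, the \emph{SFIEGARCH}$(p,d,q)_s$ process is non-invertible for all sufficiently large $s$.
\end{thm}

Infinitesimal errors thus grow by a factor per seasonal cycle that stays bounded away from one. The theorem covers every unbounded $\Pi$, including Gegenbauer factors with a positive memory parameter. It also covers $\Pi(w)=(1-\varrho w)^{-1}$ with $\varrho<1$ close enough to one.

\begin{remark}\label{rem:sharp}
Neither hypothesis can be dropped. If $(|m|+\sigma_W)\|f\|_\infty\|\Pi\|_\infty<1$, then $\|b\|_2\le\|a\|_\infty/(1-|m|\|a\|_\infty)<1/\sigma_W$, and the process is invertible for every $s$. This applies to small news coefficients when $d\le0$. If $\gamma=0$, then $b=a$, and the process is invertible for every $s$ provided that $|\theta|\|f\|_\infty\|\Pi\|_2<2$.
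\end{remark}

\section{Fixed Period}\label{sec:fixed}

Here we consider an SFIEGARCH process with $0<d<1/2$, $\gamma\ne0$ and a given period. For each $\zeta$ with $\zeta^s=1$, put
\begin{equation}\label{eq:phase}
c_\zeta:=-m\,\zeta\,\frac{\alpha(\zeta)}{\beta(\zeta)},\qquad\text{and let}\qquad \Phi:=\min\{|\arg c_\zeta|:\ c_\zeta\ne0\}.
\end{equation}
Arguments and powers are principal values, and $\Phi:=\pi$ if all $c_\zeta$ vanish. We call $\zeta$ \emph{resonant} if $c_\zeta\ne0$ and $|\arg c_\zeta|<\pi d/2$. Theorem \ref{thm:phase} shows that resonance decides invertibility for small news coefficients.

\begin{thm}\label{thm:phase}
Consider the process with news coefficients $(\kappa\theta,\kappa\gamma)$, and let $\chi(\kappa)$ be its exponent.
\begin{enumerate}
\item[\rm(i)] If $\Phi>\pi d/2$, it is invertible for all sufficiently small $\kappa>0$.
\item[\rm(ii)] If $\Phi<\pi d/2$ and $\E|Z_0|^r<\infty$ for some $r>2/d$, it is non-invertible for all sufficiently small $\kappa>0$, and
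\begin{equation}\label{eq:rate}
\chi(\kappa)\sim\frac{\kappa^{1/d}}{s}\max_{\zeta\ \mathrm{resonant}}\re\big(c_\zeta^{1/d}\big),\qquad\text{as }\kappa\to0 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:phase}
Assume that $\E|Z_0|^r<\infty$ for some $r>2/d$, and let $\kappa>0$ be sufficiently small.
\begin{enumerate}
\item[\rm(i)] If $p=q=0$ and $sd\neq2$, the process is invertible if and only if $\gamma>0$, $s$ is odd and $sd<2$.
\item[\rm(ii)] If all roots of $\alpha$ and $\beta$ are at distance at least $\varrho>0$ from the unit circle, and $sd>2+2(p+q)/\varrho$, the process is not invertible.
\end{enumerate}
\end{cor}

\begin{example}
Take Gaussian innovations, $p=q=0$, $d=0.45$ and $\gamma>0$. The only periods for which small news coefficients give an invertible process are $s=1$ and $s=3$.
\end{example}

When the size effect dominates the sign effect, no limit in $s$ or $\kappa$ is needed.

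\begin{thm}\label{thm:even}
Let $p=q=0$, $0<d<1/2$ and $|\theta|<|\gamma|$. If $s$ is even, or if $\gamma<0$, then $\chi>0$ and the process is not invertible.
\end{thm}

\section{Forecasting}\label{sec:forecast}

The predictors in Lopes and Prass (2013) are conditional expectations given $\F_t$. Corollary \ref{cor:forecast} shows that, in all the non-invertible cases above, their one-step accuracy cannot be attained from the returns.

\begin{cor}\label{cor:forecast}
Suppose that $\chi>0$, and let $\hat\sigma_t>0$ be $\X_{t-1}$-measurable for each $t\ge1$. Then $X_t/\hat\sigma_t-Z_t$ does not tend to zero in probability. If $\E X_0^4<\infty$, then also
\[
\E(X_t^2-\hat\sigma_t^2)^2\ge\E(X_t^2-\sigma_t^2)^2+\E\var(\sigma_1^2\,|\,\X_0),\qquad\text{with }\E\var(\sigma_1^2\,|\,\X_0)>0 .
\]
\end{cor}

\begin{remark}\label{rem:repair}
The obstruction comes from the product form \eqref{eq:seasonal}, and an additive form avoids it. Let $s\ge2$, $\gamma>0$, $\eta>0$, $\Pi(w)=(1-w)^{-d}$ with $0<d<1/2$, and
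\[
a(z)=zf(z)+\eta\big(\Pi(z^s)-1\big).
\]
This filter has singularities of order $d$ at all seasonal frequencies. Put $A=\|f\|_\infty+\eta\|\Pi\|_2$. Since $\re\Pi>0$, we have $\re(1+ma)\ge1-mA$, and also $\|a\|_2\le A$. By Proposition \ref{prop:inv}, the single condition $(m+\sigma_W)A<1$ gives invertibility for every $s\ge2$.
\end{remark}

\section{An Application}\label{sec:app}

Lopes and Prass (2013) fit an SFIEGARCH$(6,d,6)_7$ model to hourly S\&P500 returns. Their estimates are $d=0.4532$, $\theta=-0.0820$, $\gamma=0.2127$ and
\begin{align*}
\alpha(z)&=1-0.1655z-0.1963z^2-0.1821z^3+0.3095z^4+0.4115z^5+0.3139z^6,\\
\beta(z)&=1-0.3151z+0.0668z^2-0.2092z^3+0.3621z^4-0.0785z^5-0.6534z^6.
\end{align*}
At $\zeta=e^{6\pi i/7}$ one finds $\alpha(\zeta)\approx0.972-0.212i$ and $\beta(\zeta)\approx1.831-0.524i$. Hence $|\arg c_\zeta|\approx0.385$, while $\pi d/2\approx0.712$, and this frequency is resonant. With Gaussian or generalized error innovations, shrinking the fitted news coefficients far enough therefore produces a non-invertible process.

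Theorem \ref{thm:phase} is asymptotic and does not certify the value $\kappa=1$. Read only as a heuristic there, \eqref{eq:rate} gives growth by a factor $e$ in about $1500$ cycles, whereas the sample has about $600$. An instability this slow could easily go unnoticed in a fit.

\section{Conclusions}\label{sec:concl}

We have shown that a multiplicative seasonal factor with long memory, combined with a size effect, is incompatible with invertibility at long periods. For fixed periods and small news coefficients, the transition is at $\Phi=\pi d/2$. The phases in \eqref{eq:phase} are easy to check for a fitted model, and Remark \ref{rem:repair} gives a specification that keeps the seasonal singularities and avoids the problem.

We have not treated the boundary cases $\Phi=\pi d/2$ and $|\theta|=|\gamma|$. Our thresholds for $s$ and $\kappa$ are not explicit, and we have not shown that the forecasting loss in Corollary \ref{cor:forecast} is bounded below uniformly in $s$.

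\appendix
\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The proofs follow the order of the statements. The letters $c$ and $C$ denote positive constants whose values may change.

Put $\varphi(z):=|z|f_Z(z)$. The function $zf_Z(z)$ vanishes at the origin and has the integrable derivative $\psi f_Z$. It is therefore bounded and has limits at $\pm\infty$, which must be zero. Hence $\varphi$ is bounded and $\E\psi(Z_0)=0$. On each half-line, $W_0$ is a nonzero multiple of $Z_0$. So $W_0$ is unbounded and has a density $f_W$ for which $(1+|x|)f_W(x)$ is bounded. We also use the following consequence of the inequalities of Burkholder and Minkowski: for martingale differences $\delta_k$ and $r\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_k\delta_k\Big\|_{L^r}^2\le C_r\sum_k\|\delta_k\|_{L^r}^2 .
\end{equation}

\subsubsection*{Proof of Lemma \ref{lem:poly}:}

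A nonzero polynomial in the $W_t$ is almost surely nonzero.

(i) Conditioning on the other variables, it suffices to bound $\E|x+yW_0|^{\pm1/2}$ uniformly over $\max(|x|,|y|)=1$. The positive power is clear. On $[-1/2,1/2]$, the density of $x+yW_0$ is at most $\sup f_W$ if $|y|=1$, and at most $2\sup_u|u|f_W(u)$ if $|x|=1$. This bounds the negative power.

(ii) By (i) and induction on $n$, $\ln|P|$ has all moments. Reveal the variables one at a time. As $\ln|P|-D_k$ is free of $W_k$, the increment of the Doob martingale of $\ln|P|$ at $W_k$ equals that of $D_k$. These increments are bounded in $L^r$ by (i), and \eqref{eq:burk} applies.

(iii) The variable $Y=\ln|2P/Q|$ has variance at most $Cn$, and $\P(Y\ge0)=1-\varepsilon$. If $\E Y=-y<0$, Cantelli's inequality gives $1-\varepsilon\le\var(Y)/(\var(Y)+y^2)$. Thus $y^2\le2\varepsilon\var(Y)$.

(iv) We use the following result of Rogozin (1987) and Ball (1986); see Rudelson and Vershynin (2015). If independent variables have densities bounded by $M$, any linear combination whose coefficient vector has Euclidean norm one has density bounded by $\sqrt2M$.

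Let $S=\sum_jy_j(W_j-m)$ with $y\neq0$. Together with Chebyshev's inequality, the result gives
\[
\P(|1+S|\le\varepsilon)\le C\min\big(|y|^2,\varepsilon/|y|\big)\le C\varepsilon^{2/3},\qquad 0<\varepsilon\le1/2 .
\]
Hence $\E\ln|x+S|\ge\ln|x|-c_1$ for all $x$ and $y$, whatever the number of summands. Given the other groups, $P$ is an affine function of the variables in one group. Replacing these variables by $m$ therefore raises $\E\ln|P|$ by at most $c_1$. After $N$ such replacements $P$ has become the constant $\E P$. \qed

\subsubsection*{Proof of Lemma \ref{lem:chi}:}

By \eqref{eq:G}, for $u<k<t$,
\begin{equation}\label{eq:split}
\text{the coefficient of $W_k$ in $G(t,u)$ is }-G(t,k)G(k,u).
\end{equation}
Lemma \ref{lem:poly}(i) gives $\ell_{n+k}\ge\ell_n+\ell_k-c_0$, and Fekete's lemma gives \eqref{eq:chi}. The limit is finite because, by \eqref{eq:G}, $\E|G_n|$ grows at most geometrically. Almost sure convergence follows from Lemma \ref{lem:poly}(ii) with $r=4$ and the Borel--Cantelli lemma. After rescaling, regard $G$ as a polynomial in the original $W_t$. The coefficient in \eqref{eq:split} then gains a factor $\kappa$, which proves the last claim. \qed

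\subsubsection*{Proof of Proposition \ref{prop:non}:}

Put $\varepsilon=\chi/5$ and $\mu=4\varepsilon$. We construct a curve of pasts, of comparable likelihood, that give the same recent returns but different values of $h_0$.

\emph{Step 1: a good event.} Let $M_n=\max_{1\le t\le n}(\ln|G_t|-\mu t)$, so that $M_n\ge-\mu$. By \eqref{eq:G},
\[
0\le M_n-M_{n-1}\le\ln\Big(C+C\sum_{j\ge1}e^{-\mu j}|W_{n-j}|\Big).
\]
The Cauchy--Schwarz inequality gives $\E(M_n-M_{n-1})\le C\,\P(M_n>M_{n-1})^{1/2}$. Since $\E M_n\ge\ell_n-\mu n\sim\varepsilon n$, there is $\eta>0$ such that $\P(M_n>M_{n-1})\ge3\eta$ for infinitely many $n$. Shift time by $n$ and use Lemma \ref{lem:chi}. For infinitely many $n$, with probability at least $2\eta$,
\begin{equation}\label{eq:hyp}
D:=|W_{-n}G(0,-n)|\ge e^{\mu n}\quad\text{and}\quad |W_{-n}G(-i,-n)|\le De^{-\mu i},\quad 0\le i<n .
\end{equation}
Next, $\ell_j\le\chi j+c_0$ for all $j$. By Lemma \ref{lem:poly}(ii) with $r=6$, the probability that $\ln|G(-i,-k)|$ exceeds $\chi(k-i)+c_0+\varepsilon k$ is $O(k^{-3})$, uniformly in $0\le i<k$. By the Borel--Cantelli lemma there is a constant $\Lambda$ such that, with probability at least $1-\eta$,
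\begin{equation}\label{eq:temp}
|G(-i,-k)|\le\Lambda e^{\chi(k-i)+\varepsilon k}\quad\text{and}\quad|W_{-k}|+\Psi(Z_{-k})\le\Lambda e^{\varepsilon k},\quad\text{for all }0\le i<k.
\end{equation}
Let $\Omega_n\in\F_{-1}$ be the event that \eqref{eq:hyp} and \eqref{eq:temp} hold. Fix one of the infinitely many $n$ with $\P(\Omega_n)\ge\eta$.

\emph{Step 2: the curve.} Let $\mathcal G$ be generated by $\{Z_t\}_{t<-n}$, the sign of $Z_{-n}$, and $X_{-n+1},\dots,X_{-1}$. With these data fixed, $Z_{-n},\dots,Z_{-1}$ and $h_0$ are continuous functions of $V=\ln Z_{-n}^2$. Replacing $V$ by $V-x$ turns $Z_t$ into $Z_te^{-\Delta_t/2}$, for $-n\le t<0$, and $h_0$ into $h_0+\Delta_0$. Here $\Delta_{-n}=x$ and, with $\rho(u):=2(e^{-u/2}-1)+u$,
\[
\Delta_t=\sum_{k=-n}^{t-1}a_{t-k}W_k\big(-\Delta_k+\rho(\Delta_k)\big)
=-G(t,-n)W_{-n}x+\sum_{k=-n}^{t-1}G(t,k)W_k\rho(\Delta_k),\qquad t>-n.
\]
The second equality follows from \eqref{eq:G}. Note that $|\rho(u)|\le u^2$ for $|u|\le1$.

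Choose $\delta\in(0,1/2]$ with $8\Lambda^2\delta\le e^\varepsilon-1$ and $\Lambda\delta\le(e^{3\varepsilon}-1)\ln2$. Work on $\Omega_n$ and suppose that $y:=D|x|\le\delta$. We claim that $|\Delta_{-k}|\le2ye^{-\mu k}$ for $0\le k\le n$. For $k=n$ this follows from \eqref{eq:hyp}. If it holds for all $k>i$, then
\[
\big|\Delta_{-i}+G(-i,-n)W_{-n}x\big|\le4\Lambda^2y^2\sum_{k>i}e^{\chi(k-i)+2\varepsilon k-2\mu k}\le\frac{4\Lambda^2y^2}{e^\varepsilon-1}e^{-\chi i}\le\frac y2e^{-\mu i},
\]
and \eqref{eq:hyp} gives the claim for $k=i$. The case $i=0$ also yields
\begin{equation}\label{eq:move}
|\Delta_0|\ge D|x|/2 .
\end{equation}

The density of $X_t$ given $\F_{t-1}$, evaluated at $X_t$, is $\varphi(Z_t)/|X_t|$. By Bayes' formula, the conditional law $\nu$ of $V$ given $\mathcal G$ has density proportional to $L(V)=\prod_{t=-n}^{-1}\varphi(Z_t)$. On $\Omega_n$, for $|x|\le\delta/D$,
\begin{equation}\label{eq:flat}
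\big|\ln L(V-x)-\ln L(V)\big|\le\frac12\sum_{k=1}^n|\Delta_{-k}|\Psi(Z_{-k})\le\Lambda\delta\sum_{k\ge1}e^{-3\varepsilon k}\le\ln2 .
\end{equation}

\emph{Step 3: covering.} Let $\hat h$ be a function of $X_{-n+1},\dots,X_{-1}$, and condition on $\mathcal G$. Let $B$ be the set of values of $V$ for which $|h_0-\hat h|>\delta/8$. Let $A$ be the set of values outside $B$ for which $\Omega_n$ occurs. For $v\in A$, let $I_v$ be the open interval with centre $v$ and radius $\delta/D(v)$.

By \eqref{eq:move}, the outer half of $I_v$ lies in $B$. By \eqref{eq:flat}, it follows that $\nu(I_v)\le8\nu(B\cap I_v)$. Any compact subset of $A$ is covered by finitely many $I_v$, with no point in more than two of them. Thus $\nu(A)\le16\nu(B)$. Taking expectations,
\[
\eta\le\P(\Omega_n)\le17\,\P(|h_0-\hat h|>\delta/8).
\]
Since $n$ can be arbitrarily large, every $\X_{-1}$-measurable variable is a limit in probability of such $\hat h$. The result follows by stationarity, with $c=\min(\delta/16,\eta/17)$. \qed

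\subsubsection*{Proof of Proposition \ref{prop:inv}:}

Writing $W_k=m+(W_k-m)$ in \eqref{eq:G} and taking generating functions gives
\begin{equation}\label{eq:centred}
G_n=b_n-\sum_{k=1}^{n-1}b_{n-k}(W_k-m)G_k .
\end{equation}
The summands are martingale differences. Hence $\E G_n^2=b_n^2+\sigma_W^2\sum_{k<n}b_{n-k}^2\E G_k^2$, and the hypothesis gives $\sum_n\E G_n^2<\infty$.

Let $\Sg$ be generated by the signs of all the $Z_t$. Put $V_t=\ln Z_t^2$ and $U_t=\ln X_t^2=h_t+V_t$, and let $U=(U_1,\dots,U_n)$. Write $H$ for differential entropy and $I$ for mutual information. The number $H_0:=H(V_1|\Sg)$ is finite, because $V_1$ has bounded conditional densities and finite variance.

Given $\F_0$ and $\Sg$, the map $(V_1,\dots,V_n)\mapsto U$ is triangular with unit Jacobian. So $H(U|\F_0,\Sg)=nH_0$, and the conditional density $L$ of $U$ is proportional to $\prod_{t=1}^n\varphi(Z_t)$. For $t>k$ we have $\partial V_t/\partial U_k=-G(t,k)W_k$, whence
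\[
2\,\partial_k\ln L(U)=\psi(Z_k)-W_k\sum_{t=k+1}^nG(t,k)\psi(Z_t).
\]
These terms are orthogonal because $\E\psi(Z_t)=0$. It follows that $\E|\nabla\ln L(U)|^2\le Cn$.

Let $\Xi$ be an independent standard Gaussian vector and let $\eta>0$. For a vector $Y$ with finite variance and finite Fisher information $J(Y)$, one has
\[
H(Y)\le H(Y+\eta\Xi)\le H(Y)+\eta^2J(Y)/2 .
\]
This follows from de Bruijn's identity and the decrease of Fisher information under convolution (Dembo et al., 1991). Applied conditionally, it gives
\[
H(U|\Sg)\le H(U+\eta\Xi\,|\,\Sg)\le nH_0+C\eta^2n+I(U+\eta\Xi;\F_0\,|\,\Sg).
\]
Let $R_t=\sum_{k\ge t}a_kg(Z_{t-k})$. Then $U-R$ is a function of $Z_1,\dots,Z_n$, and these variables are independent of $\F_0$ given $\Sg$. Conditioning on them, the last mutual information is at most
\[
I(R+\eta\Xi;\F_0\,|\,\Sg)\le\frac1{2\eta^2}\sum_{t=1}^n\E R_t^2=o(n).
\]
The chain rule and stationarity give $H(U|\Sg)\ge nH(U_1|\X_0,\Sg)$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
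\[
H(U_1|\X_0,\Sg)\le H_0=H(U_1|\F_0,\Sg).
\]
Thus $U_1$ is conditionally independent of $\F_0$ given $\X_0\vee\Sg$. Consequently $\E(U_1|\F_0\vee\Sg)=h_1+\E(V_1|\Sg)$ is $\X_0\vee\Sg$-measurable, and so is $h_1$. The signs up to time $0$ are $\X_0$-measurable, and the later ones are independent of $\F_0$. Therefore $h_1=\E(h_1|\X_0\vee\Sg)=\E(h_1|\X_0)$. \qed

\subsubsection*{Proof of Theorem \ref{thm:long}:}

Use a superscript $0$ for objects attached to the short-memory filter $a^0(z)=zf(z)$, whose coefficients decay exponentially. These objects do not depend on $s$, and neither do $c_0$ and $c_1$. By Proposition \ref{prop:non}, it suffices to prove the assertion on $s\chi_s$. We distinguish two cases.

\medskip\noindent{\bf Case 1: $\chi^0<0$.}

\emph{Step 1: a large mean response.} Define $b_{J,N}$ by the formal identity
\[
b(w,z):=\frac{zf(z)\Pi(w)}{1+mzf(z)\Pi(w)}=\sum_{J\ge0}\sum_{N\ge1}b_{J,N}w^Jz^N .
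\]
The image of $\{|z|<e^{-c_1}\}$ under $zf(z)$ contains a disk of some radius $\varrho>0$ about the origin. Set $K=\max\{1,1/(|m|\varrho)\}$. If $\|\Pi\|_\infty>K$, then $1+mzf(z)\Pi(w)$ vanishes at some point of $\{|w|<1,\ |z|<e^{-c_1}\}$. Since $(1+mzf\Pi)(1-mb)=1$, the series $b$ cannot converge absolutely throughout this set. We may therefore fix $J$ and $N$, independent of $s$, with
\begin{equation}\label{eq:JN}
\ln|b_{J,N}|\ge c_1N+c_0+2 .
\end{equation}

\emph{Step 2: paths that do not wind around the cycle.} Let $s>N$ and $n=sJ+N$. In \eqref{eq:G}, expand every step by $a_k=\sum_{sj+l=k}\pi_ja_l^0$. Let $Q$ be the sum of those terms of $G_n$ whose indices $j$ add up to $J$. Their indices $l\ge1$ then add up to $N$.

The interior vertices of such a path have the form $sj+i$, with $0\le j\le J$ and $1\le i<N$, and $i$ increases strictly along the path. Hence the law of $Q$ does not depend on $s$, and $\E Q=b_{J,N}$. Grouping the variables $W_{sj+i}$ according to $i$, we get from Lemma \ref{lem:poly}(iv) and \eqref{eq:JN} that
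\begin{equation}\label{eq:Q}
\E\ln|Q|\ge c_0+2 .
\end{equation}

\emph{Step 3: the other paths.} Consider matrices indexed by $\{0,\dots,n\}$. Let $\mathbf B$ be the lower shift, $\mathbf W=\operatorname{diag}(W_t)$ and $\mathbf S=\Pi(\mathbf B^s)-\mathbf I$. By \eqref{eq:G}, the strictly lower triangular matrix with entries $G(t,u)$ is $\mathbf G=(\mathbf I+a(\mathbf B)\mathbf W)^{-1}a(\mathbf B)$. As $a(\mathbf B)=a^0(\mathbf B)(\mathbf I+\mathbf S)$,
\[
\mathbf G=\sum_{k=0}^J(-\mathbf G^0\mathbf S\mathbf W)^k\,\mathbf G^0(\mathbf I+\mathbf S).
\]
The sum stops at $J$ because each $\mathbf S$ advances time by at least $s$. Thus $G_n$ is a sum of at most $Cn^J$ terms. Up to sign, each is a product of at most $J$ coefficients $\pi_j$, at most $J$ variables $W_t$ and at most $J+1$ entries of $\mathbf G^0$.

Replacing $\pi_j$ by $\pi_jw^j$ and comparing coefficients of $w^J$ shows that the terms whose indices $j$ add up to $J$ have sum $Q$. In every other term, the lags of the entries of $\mathbf G^0$ add up to more than $s$.

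Put $\varepsilon=|\chi^0|/(2J+3)$. We have $\ell_k^0\le\chi^0k+c_0$. By Lemma \ref{lem:poly}(ii) with $r=8$ and a union bound, with probability $1-O(s^{-2})$,
\[
|G^0(t,u)|\le e^{\chi^0(t-u)+\varepsilon s}\quad\text{and}\quad|W_u|\le e^{\varepsilon s}\quad\text{for all }0\le u<t\le n,\qquad\text{and}\qquad|Q|\ge e^{-\varepsilon s}.
\]
On this event, $|G_n-Q|\le Cn^Je^{-2\varepsilon s}\le|Q|/2$ for large $s$. Lemma \ref{lem:poly}(iii) and \eqref{eq:Q} now give $\ell_n\ge c_0+1$ for large $s$. By \eqref{eq:chi}, $\chi_s\ge1/(sJ+N)$, as required.

\medskip\noindent{\bf Case 2: $\chi^0\ge0$.}

Here $K=1$ suffices. The delicate situation is $\chi^0=0$, where the growth comes from fluctuations. Write $Y(t,u)=\ln|G^0(t,u)|$, with $Y(t,t):=0$, and $Y_n=Y(n,0)$. For $u\le k\le t$, set
\[
\xi(t,k,u)=\exp\{Y(t,k)+Y(k,u)-Y(t,u)\}.
\]
By \eqref{eq:split} and Lemma \ref{lem:poly}(i), $\E\,\xi(t,k,u)^{1/2}\le C$.

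\emph{Step 1: $Y$ is almost additive.} Choose $\varepsilon>0$ with $|a_n^0|\le Ce^{-2\varepsilon n}$. For $u<k<t$, let
\[
T=\sup_{n\ge0}\big[\max\{-Y(k+n,k),-Y(k,k-n)\}-\varepsilon n\big]\ge0 .
\]
For large $n$ we have $\ell^0_n\ge-\varepsilon n/2$, and Lemma \ref{lem:poly}(ii) with $r=6$ gives $\E(-Y_n-\varepsilon n)^+=O(n^{-2})$. So $\E T$ is finite, and it does not depend on $k$.

Every path from $u$ to $t$ has exactly one step from some $j\le k$ to some $l>k$. Therefore
\[
e^{Y(t,u)}\le\sum_{u\le j\le k<l\le t}|a^0_{l-j}|(1+|W_j|)(1+|W_l|)\,e^{Y(t,l)+Y(j,u)} .
\]
Substitute $Y(t,l)=Y(t,k)-Y(l,k)+\ln\xi(t,l,k)$ and $Y(j,u)=Y(k,u)-Y(k,j)+\ln\xi(k,j,u)$. This gives
\[
\frac1{\xi(t,k,u)}\le Ce^{2T}\sum_{u\le j\le k<l\le t}e^{-\varepsilon(l-j)}(1+|W_j|)(1+|W_l|)\,\xi(t,l,k)\,\xi(k,j,u).
\]
By subadditivity of $x^{1/8}$ and H\"older's inequality, the sum has a uniformly bounded moment of order $1/8$. Together with the bound on $\E\xi^{1/2}$, this shows that
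\begin{equation}\label{eq:add}
\E|\ln\xi(t,k,u)|\le C_1,\qquad\text{for all }u<k<t .
\end{equation}
In particular $\ell_n^0+C_1$ is subadditive, so that $\ell_n^0\ge n\chi^0-C_1\ge-C_1$.

\emph{Step 2: $\E Y_n^+\to\infty$.} For $k<n$, the variables $Y_k$ and $Y(n,k)$ are independent. By Jensen's inequality and \eqref{eq:add},
\[
\E Y_k^+-C_1\le\E(Y_k+\ell^0_{n-k})^+\le\E\big(Y_k+Y(n,k)\big)^+\le\E Y_n^++C_1 .
\]
If the claim failed, we would thus have $\sup_k\E Y_k^+<\infty$, and hence $\sup_k\E|Y_k|<\infty$.

Suppose so. For $0<k<n$, use \eqref{eq:split} to write $G^0(n,0)=P_k-W_kQ_k$, where $Q_k=G^0(n,k)G^0(k,0)$. The families $Q_k$, $1/Q_k$ and $P_k=G^0(n,0)+W_kQ_k$ are tight. So there is $\Lambda$, independent of $n$ and $k$, for which $A_k=\{|P_k|\le\Lambda,\ |Q_k|\ge1/\Lambda\}$ has probability at least $3/4$. This event is independent of $W_k$.

Choose $x_n$ with $\P(|W_0|>x_n)=1/(4n)$. Since $W_0$ is unbounded, $x_n\to\infty$. The $n-1$ events
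\[
A_k\cap\{|W_k|>x_n\}\cap\{|W_j|\le x_n\text{ for all }0<j<n,\ j\ne k\}
\]
are disjoint, and each has probability at least $1/(8n)$. On each of them $|G^0(n,0)|\ge x_n/\Lambda-\Lambda$. This contradicts the tightness of $Y_n$.

\emph{Step 3: a seasonal step removes the downward fluctuations.} As $\|\Pi\|_\infty>1$, there is a least $j\ge1$ with $\pi_j\neq0$. Let $n=sj$. Then $a_k=a_k^0$ for $k\le n$ and $a_{n+1}=a^0_{n+1}+\pi_j$, so
\[
G_{n+1}=G^0(n+1,0)+\pi_j .
\]
The coefficient of $W_n$ in $G_{n+1}$ is $-G^0(n,0)$. By Lemma \ref{lem:poly}(i), $\xi':=e^{Y_n}/|G_{n+1}|$ satisfies $\E\sqrt{\xi'}\le C$. Also $e^{Y_{n+1}}=e^{Y_n}/\xi(n+1,n,0)$. Therefore
\[
\max\big(|\pi_j|,e^{Y_n}\big)\le|G_{n+1}|\Big(1+\xi'+\frac{\xi'}{\xi(n+1,n,0)}\Big).
\]
Taking logarithms and using \eqref{eq:add}, we get $\ell_{n+1}\ge\E Y_n^+-C$, with $C$ independent of $s$. By Step 2 and \eqref{eq:chi}, $s\chi_s\to\infty$.

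Finally, $(1-w)^{-d}$ is unbounded when $d>0$, which gives the last assertion. \qed

\subsubsection*{Proof of Theorem \ref{thm:phase}:}

We keep $W_t$ and $m$ for the unscaled quantities, and let $G_n$ refer to the scaled process. Put $F(z)=1+\kappa ma(z)$ and $b=a/F$.

(i) On the unit disk, $|\arg(1-z^s)^{-d}|<\pi d/2$. Hence there is $\phi\in(0,\pi/2)$ such that $|\arg(-ma(z))|\ge\phi$ near each $\zeta$ with $c_\zeta\ne0$. In these neighbourhoods $|F|\ge\sin\phi$ for every $\kappa$. Elsewhere in the disk $a$ is bounded, so $|F|\ge1/2$ for small $\kappa$. Thus $\|b\|_2\le C\|a\|_2$ uniformly in small $\kappa$. Then $\kappa\sigma_W\|b\|_2<1$ for small $\kappa$, and Proposition \ref{prop:inv} applies.

(ii) Put $\tau=\kappa^{1/d}$. For resonant $\zeta$ let $y_\zeta=c_\zeta^{1/d}/s$, and let $y^*=\max\re y_\zeta>0$. By Proposition \ref{prop:non}, it suffices to prove that $\chi(\kappa)/\tau\to y^*$.

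\emph{Step 1: the zeros of $F$.} For each $\zeta$ with $\zeta^s=1$, as $\kappa\to0$,
\begin{equation}\label{eq:scale}
F(\zeta e^{-\tau y})\longrightarrow1-c_\zeta(sy)^{-d},\qquad\text{locally uniformly on }\re y>0 .
\end{equation}
In this half-plane, the limit has the single simple zero $y_\zeta$ if $\zeta$ is resonant, and no zero otherwise. Moreover, for a large constant $C$, $|F-1|\le1/2$ at all points of the disk at distance at least $C\tau$ from every $\zeta$.

Fix $x>0$ different from all $\re y_\zeta$. It follows that, for small $\kappa$, $|F|\ge c(x)>0$ on the circle $|z|=e^{-\tau x}$. By Hurwitz's theorem, the zeros inside this circle are simple. They are $z_\zeta=\zeta e^{-\tau(y_\zeta+o(1))}$, one for each resonant $\zeta$ with $\re y_\zeta>x$. If $x>y^*$ there are none, and then $|F|\ge c(x)$ inside the circle as well. We also record that
\begin{equation}\label{eq:deriv}
b'=\frac{a'}{F^2}\qquad\text{and}\qquad\int_{|z|=\varrho}|a'(z)|\,|dz|\le C(1-\varrho)^{-d},\quad 0<\varrho<1,
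\end{equation}
the second because $|a'(z)|\le C|1-z^s|^{-1-d}$.

\emph{Step 2: the upper bound.} Fix $\varepsilon>0$ and let $x=y^*+\varepsilon$. From now on constants may depend on $\varepsilon$, but not on $n$ or $\kappa$. Cauchy's formula for $b'$ on the circle of radius $e^{-\tau x-1/n}$, with \eqref{eq:deriv}, gives
\[
|b_n|\le B_n:=Cn^{d-1}e^{n\tau(y^*+\varepsilon)},\qquad n\ge1 .
\]
Since $2d-2<-1$, we have $\sum_{k<n}B_{n-k}^2B_k^2\le CB_n^2$. Suppose that $\|G_k\|_{L^r}\le2B_k$ for all $k<n$. Then \eqref{eq:burk} and \eqref{eq:centred}, with $\kappa(W_k-m)$ in place of $W_k-m$, give
\begin{equation}\label{eq:fluct}
\|G_n-b_n\|_{L^r}\le C\kappa B_n .
\end{equation}
For small $\kappa$ the induction closes, and \eqref{eq:fluct} holds for all $n$. In particular $\chi(\kappa)\le\tau(y^*+\varepsilon)$.

\emph{Step 3: the lower bound.} Choose $x_1\in(0,y^*)$ larger than every $\re y_\zeta$ that is less than $y^*$, and take $\varepsilon<y^*-x_1$. The residue theorem and an integration by parts give
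\[
b_n=\sum_{\re y_\zeta=y^*}R_\zeta z_\zeta^{-n}+\frac1{2\pi in}\int_{|z|=e^{-\tau x_1}}b'(z)z^{-n}\,dz,
\qquad R_\zeta=\frac{1}{\kappa m\,z_\zeta F'(z_\zeta)}\sim-\frac{y_\zeta}{md}\,\tau^{1-d}.
\]
The equivalent for $R_\zeta$ comes from differentiating \eqref{eq:scale}. By \eqref{eq:deriv}, the integral term is $O(\tau^{1-d}e^{n\tau x_1})$ when $n\tau\ge1$.

Let $n_0=\lceil\ln(1/\kappa)/(4\varepsilon\tau)\rceil$. The vectors $(z_\zeta^{-j})_{0\le j<s}$ converge to nonzero orthogonal vectors. Hence, for some $n\in[n_0,n_0+s)$, the sum over $\zeta$ has modulus at least $c\max_\zeta|R_\zeta z_\zeta^{-n_0}|$. As $n\tau\to\infty$, for this $n$ and small $\kappa$,
\[
|b_n|\ge\tau^{1-d}e^{n\tau(y^*-\varepsilon)} .
\]
By \eqref{eq:fluct}, $\|G_n-b_n\|_{L^r}\le C\kappa e^{2\varepsilon n\tau}|b_n|\le C\kappa^{1/2}|b_n|$. Since $r>2/d$,
\[
\P(|G_n|<|b_n|/2)\le C\kappa^{r/2}=o(1/n).
\]
Apply Lemma \ref{lem:poly}(iii) to $G_n$ and the constant $b_n$, as polynomials in the unscaled $W_t$. It gives $\ell_n\ge\ln|b_n|-1$ for small $\kappa$. By the last claim of Lemma \ref{lem:chi},
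\[
\chi(\kappa)\ge\tau(y^*-\varepsilon)-\frac{d^{-1}\ln(1/\kappa)+c_0+1}{n}=\tau\Big(y^*-\varepsilon-\frac{4\varepsilon}d-o(1)\Big).
\]
As $\varepsilon$ is arbitrarily small, \eqref{eq:rate} follows. \qed

\subsubsection*{Proof of Corollary \ref{cor:phase}:}

(i) Here $c_\zeta=-m\zeta$. If $\gamma<0$, then $\zeta=1$ gives $\Phi=0$. If $\gamma>0$ and $s$ is even, then $\zeta=-1$ gives $\Phi=0$. If $\gamma>0$ and $s$ is odd, then $\Phi=\pi/s$. Now apply Theorem \ref{thm:phase}.

(ii) The curve $x\mapsto-me^{ix}f(e^{ix})$ winds at least once around the origin, because $\beta$ has no zeros in the closed disk. It therefore meets the positive real axis. Its argument changes at speed at most $1+(p+q)/\varrho$, and every $x$ is within $\pi/s$ of a seasonal frequency. Thus $\Phi\le(\pi/s)(1+(p+q)/\varrho)<\pi d/2$. \qed

\subsubsection*{Proof of Theorem \ref{thm:even}:}

The nonzero coefficients are $a_{sj+1}=\pi_j$. They are positive and decreasing, and $\pi_j\sim j^{d-1}/\Gamma(d)$. Each $W_t$ has the sign of $\gamma$. If $\gamma<0$, all terms of the path sum \eqref{eq:G} are nonnegative. If $s$ is even, all steps have odd length, so the number of steps from $0$ to $n$ has the parity of $n$. In both cases the nonzero terms of $G_n$ have a common sign.

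Fix an integer $N>1/d$ and let $n=2NJs+N$. Let $P$ be the sum over the $N$-step paths with interior vertices
\[
t_i=sj_i+i,\qquad(2i-1)J<j_i\le2iJ,\qquad1\le i<N .
\]
Then $|G_n|\ge|P|$ and $|\E P|\ge(|m|J)^{N-1}\pi_{3J}^N\ge cJ^{dN-1}$. The sets of possible values of $t_1,\dots,t_{N-1}$ are disjoint, so Lemma \ref{lem:poly}(iv) gives $\ell_n\ge(dN-1)\ln J-C$. This exceeds $c_0$ for large $J$. Hence $\chi>0$ by \eqref{eq:chi}, and Proposition \ref{prop:non} applies. \qed

\subsubsection*{Proof of Corollary \ref{cor:forecast}:}

The law of $Z_t$ is fixed and has no atom at zero. If $X_t/\hat\sigma_t-Z_t\to0$ in probability, then $h_t-\ln\hat\sigma_t^2\to0$ in probability, contrary to Proposition \ref{prop:non}. Next, $\E(X_t^2|\F_{t-1})=\sigma_t^2$ gives
\[
\E(X_t^2-\hat\sigma_t^2)^2=\E(X_t^2-\sigma_t^2)^2+\E(\sigma_t^2-\hat\sigma_t^2)^2 .
\]
The last term is at least $\E\var(\sigma_1^2|\X_0)$, which is positive because $\sigma_1^2$ is not $\X_0$-measurable. \qed

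\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ball, K. (1986). Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.} 97, 465--473.

Bollerslev, T. and Mikkelsen, H.O. (1996). Modeling and pricing long memory in stock market volatility. \emph{J. Econometrics} 73, 151--184.

Bordignon, S., Caporin, M. and Lisi, F. (2007). Generalised long-memory GARCH models for intra-daily volatility. \emph{Comput. Statist. Data Anal.} 51, 5900--5912.

Bordignon, S., Caporin, M. and Lisi, F. (2009). Periodic long-memory GARCH models. \emph{Econometric Rev.} 28, 60--82.

Chan, K.S. and Tong, H. (2010). A note on the invertibility of nonlinear ARMA models. \emph{J. Statist. Plann. Inference} 140, 3709--3714.

Dembo, A., Cover, T.M. and Thomas, J.A. (1991). Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37, 1501--1518.

Giacomin, G. (2007). \emph{Random Polymer Models}. Imperial College Press.

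Lopes, S.R.C. and Prass, T.S. (2013). Seasonal FIEGARCH processes. \emph{Comput. Statist. Data Anal.} 68, 262--295. arXiv:1904.10114.

Mahler, K. (1962). On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 341--344.

Martinet, G.G. and McAleer, M. (2015). On the invertibility of EGARCH$(p,q)$. Tinbergen Institute Discussion Paper 15-022/III.

Matignon, D. (1996). Stability results for fractional differential equations with applications to control processing. \emph{Computational Engineering in Systems Applications} 2, 963--968.

Nelson, D.B. (1991). Conditional heteroskedasticity in asset returns: a new approach. \emph{Econometrica} 59, 347--370.

Pesin, Ya.B. (1977). Characteristic Lyapunov exponents and smooth ergodic theory. \emph{Russian Math. Surveys} 32(4), 55--114.

Pliss, V.A. (1972). On a conjecture of Smale. \emph{Differ. Uravn.} 8, 268--282.

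Rogozin, B.A. (1987). An estimate for the maximum of the convolution of bounded densities. \emph{Theory Probab. Appl.} 32, 48--56.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.

Sorokin, A. (2011). Non-invertibility in some heteroscedastic models. arXiv:1104.3318.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34, 2449--2495.

Tong, H. (1990). \emph{Non-linear Time Series: A Dynamical System Approach}. Oxford University Press.

\"Ust\"unel, A.S. (2009). Entropy, invertibility and variational calculus of adapted shifts on Wiener space. \emph{J. Funct. Anal.} 257, 3655--3689.

Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. \emph{Scand. J. Stat.} 40, 846--867.

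\endgroup
\end{document}
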